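# Semi-Gradient Descent Finds Low-Dimensional Embeddings of the Kernel Similarity Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel similarity metric (KSMe) of Castro et al. (2023) admits low-dimensional Euclidean embeddings, and comes with a temporal-difference loss intended to learn one. We ask whether descending this loss does find such an embedding. The update is nonlinear, is in general not a gradient, and usually cannot represent its target. We prove that it nevertheless succeeds on every finite Markov decision process, for a linear encoder with whitened inputs and on-policy samples. With tabular inputs, horizon $H$ and a small random initialisation, polynomially many stochastic updates in dimension $m$ reach mean squared error $\tilde O(H^4/m)$, on average over the iterates. The rate in $m$ is optimal up to a logarithm, since some processes admit no $m$-dimensional embedding with error below $\Omega(H^2/m)$. We also show that the expected dynamics recover the kernel exactly as soon as $m$ reaches its rank.

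## 1 Introduction

Behavioural metrics describe which states of a Markov decision process (MDP) a representation should keep together. Castro et al. (2023) showed that one of them, the reduced MICo distance (Castro et al., 2021), is induced by a positive definite kernel $k^\pi$. They deduced from the Johnson–Lindenstrauss lemma that it has accurate low-dimensional embeddings. They also proposed to learn an embedding $\phi:\mathcal X\to\mathbb R^m$ by regressing $\langle\phi(x),\phi(y)\rangle$ on a bootstrapped estimate of $k^\pi(x,y)$.

The existence theorem says nothing about this algorithm, and there are reasons to doubt that the two are connected. The algorithm is temporal-difference (TD) learning with a nonlinear model, which can diverge even on-policy (Tsitsiklis & Van Roy, 1997). It has collapsed stationary points, such as $\phi=0$. When $m$ is below the rank of $k^\pi$, the equation it is trying to solve has no solution. Two questions follow:

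1. When $m$ is too small to represent $k^\pi$, does training still produce an accurate embedding, and how does it compare with the best embedding of that dimension?
2. When $m$ is large enough, does training recover $k^\pi$?

We answer both for linear encoders, with no assumption of reversibility, mixing or a spectral gap. Our contributions are as follows:

- We show that the inverse of the target kernel provides a Lyapunov inequality for the dynamics. It bounds the cumulative error by the logarithm of the volume expansion caused by training (Section 3.1).
- We show that a random initialisation limits this expansion, even when the dimension is far below the number of states (Section 3.2).
- We deduce that stochastic semi-gradient descent attains error $\tilde O(H^4/m)$, and error exponentially small in $m$ when the rewards take a bounded number of values (Section 3.3).
- We prove exact recovery by the expected dynamics, from small generic initialisations, whenever $m\ge\operatorname{rank}k^\pi$ (Section 3.4).
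- We show that the rate $1/m$ cannot be improved, and that the dynamics can cycle when the dimension is too small (Section 4).

## 2 Background

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For $K\succeq0$, the eigenvalues are $\lambda_1(K)\ge\lambda_2(K)\ge\cdots$, and $\tau_p(K)=\sum_{j>p}\lambda_j(K)$.

### 2.1 The kernel similarity metric

Fix a finite MDP and a policy $\pi$, with transition matrix $P$, expected rewards $r_x\in[-1,1]$ and discount $\gamma\in(0,1)$. Put
$$H=\frac1{1-\gamma},\qquad \kappa=\frac1{1-\sqrt\gamma}\in[H,2H].$$
Let $k_1(x,y)=1-\frac12|r_x-r_y|$. The kernel $k^\pi$ is the unique solution of
$$k^\pi(x,y)=k_1(x,y)+\gamma\,\mathbb E_{X'\sim P_x,\,Y'\sim P_y}[k^\pi(X',Y')].$$
Its feature map is $\varphi^\pi(x)=k^\pi(x,\cdot)$, and the KSMe is $d^\pi_{ks}(x,y)=\|\varphi^\pi(x)-\varphi^\pi(y)\|^2$.

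Let $g$ be a feature map for the kernel $1-\frac12|a-b|$ on $[-1,1]$, so that $\|g(a)\|=1$ and $\|g(a)-g(b)\|^2=|a-b|$. Unrolling the equation above shows that $k^\pi$ is also the kernel of the map
$$G(x)=\big(\gamma^{t/2}\,\mathbb E[g(r_{X_t})\mid X_0=x]\big)_{t\ge0}.$$

### 2.2 Learning the kernel

Let $\mu$ be a stationary distribution of $P$, and restrict $\mathcal X$ to its support. We are given inputs $\psi:\mathcal X\to\mathbb R^n$ that are whitened, meaning $\mathbb E_\mu[\psi\psi^\top]=I$. Put $\rho=\max_x|\psi(x)|^2\ge n$. The encoder and its kernel are
$$\phi_\omega(x)=\omega^\top\psi(x),\qquad k_\omega(x,y)=\psi(x)^\top K\psi(y),\qquad K=\omega\omega^\top,\qquad \omega\in\mathbb R^{n\times m}.$$
The *tabular* case is $\psi(x)=e_x/\sqrt{\mu(x)}$. It amounts to storing a free vector for each state $x$, with step size proportional to $1/\mu(x)$.

We start from $\omega_0=\sigma\Xi$, where $\Xi$ has independent standard Gaussian entries. Step $i$ draws two fresh independent transitions $(X,X')$ and $(Y,Y')$ with $X,Y\sim\mu$, and sets
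$$\omega_{i+1}=\omega_i+\tfrac\eta2\,\delta_i\nabla_\omega k_{\omega_i}(X,Y),\qquad \delta_i=k_1(X,Y)+\gamma k_{\omega_i}(X',Y')-k_{\omega_i}(X,Y).\tag{1}$$
This is semi-gradient descent on the KSMe loss, with observed rewards $r_x$ and with the target parameters refreshed at every step.

Define
$$A=\sqrt\gamma\,\mathbb E[\psi(X)\psi(X')^\top],\qquad Q=\mathbb E[k_1(X,Y)\psi(X)\psi(Y)^\top].$$
Stationarity and Cauchy–Schwarz give $\|A\|\le\sqrt\gamma$. The matrix $Q$ is a compression of the integral operator of $k_1$ on $L^2(\mu)$, so $Q\succeq0$ and $\operatorname{tr}Q\le1$. The *target*, *residual* and *drift* at $K$ are
$$M(K)=Q+AKA^\top,\qquad R(K)=M(K)-K,\qquad F(K)=R(K)K+KR(K).$$
Update (1) reads $\omega_{i+1}=(I+\eta\hat R_i)\omega_i$, where
$$\hat R_i=\tfrac12\delta_i\big(\psi(X)\psi(Y)^\top+\psi(Y)\psi(X)^\top\big)$$
has conditional mean $R(K_i)$. The expected dynamics are therefore
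$$\dot\omega=R(K)\omega,\qquad \dot K=F(K).\tag{2}$$
The residual vanishes only at $S=\sum_{t\ge0}A^tQ(A^\top)^t$, the solution of $S=Q+ASA^\top$. In the tabular case, $\psi(x)^\top S\psi(y)=k^\pi(x,y)$.

### 2.3 The error of an embedding

A kernel determines its feature map only up to isometry, so we compare embeddings after aligning them.

**Definition 1.** For Hilbert-space-valued maps $f_1,f_2$ on $\mathcal X$, let $\Delta(f_1,f_2)^2$ be the minimum of $\mathbb E_\mu\|f_1'(X)-f_2'(X)\|^2$ over linearly isometric copies $f_1',f_2'$ in a common Hilbert space. The *error* of an embedding is $\operatorname{err}(\phi)=\Delta(\phi,\varphi^\pi)^2$.

This $\Delta$ is the Procrustes, or Bures–Wasserstein, distance, and it satisfies the triangle inequality (Bhatia et al., 2019). The error controls both distances and values:
$$\mathbb E\Big(|\phi(X)-\phi(Y)|-\sqrt{d^\pi_{ks}(X,Y)}\Big)^2\le2\operatorname{err}(\phi),\qquad \min_w\mathbb E\big(V^\pi(X)-w^\top\phi(X)\big)^2\le2H\operatorname{err}(\phi).$$
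The first bound follows from the triangle inequality in the common space. The second holds because $V^\pi(x)$ is the inner product of $G(x)$ with $\big(\gamma^{t/2}(g(1)-g(-1))\big)_{t\ge0}$, which has squared norm $2H$.

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto linear functions of $\psi$, and put $\varepsilon_\psi=\mathbb E_\mu\|G-\Pi G\|^2$. This is the error forced by the inputs, and it is zero in the tabular case. Finally, put
$$h(K)=\|K^{1/2}-S^{1/2}\|_F^2.$$

**Lemma 2.** For every $\omega$, we have $\operatorname{err}(\phi_\omega)\le2H\varepsilon_\psi+2h(K)$.

*Proof.* We follow the projection argument of Tsitsiklis & Van Roy (1997). The map $\tilde G=(\gamma^{t/2}(\Pi P)^t\Pi(g\circ r))_{t\ge0}$ has kernel $\psi(x)^\top S\psi(y)$. Since $G=(g\circ r,\sqrt\gamma PG)$ and $\tilde G=\Pi(g\circ r,\sqrt\gamma P\tilde G)$, Pythagoras' theorem gives
$$\mathbb E\|G-\tilde G\|^2\le\varepsilon_\psi+\gamma\,\mathbb E\|G-\tilde G\|^2.$$
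Thus $\Delta(G,\tilde G)^2\le H\varepsilon_\psi$. The maps $K^{1/2}\psi$ and $S^{1/2}\psi$ are isometric copies of $\phi_\omega$ and $\tilde G$, so $\Delta(\phi_\omega,\tilde G)^2\le h(K)$. The triangle inequality finishes the proof. ∎

### 2.4 Prior work on nonlinear temporal-difference learning

Castro et al. (2021) prove convergence of online MICo updates when one number is stored for each pair of states, so no embedding is involved. The closest work on the KSMe loss is that of Pavse et al. (2025). They show that features which solve the kernel equation exactly stabilise offline policy evaluation, and note that the algorithm used to learn them may diverge.

For general nonlinear models, TD learning is a gradient flow when the chain is reversible (Ollivier, 2018). Brandfonbrener & Bruna (2020) bound the size of the predictions of homogeneous models; the case $W=I$ of (3) below is their argument. They prove global convergence when the tangent kernel is well conditioned, whereas ours is singular whenever $m<n$. Other guarantees concern lazy or mean-field limits (Cai et al., 2019; Agazzi & Lu, 2019; Zhang et al., 2020), or a constructed family of MDPs (Li et al., 2026). Le Lan et al. (2023) characterise the critical points of features learned from auxiliary value functions, and give an example in which the features rotate.

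When $A=0$, equation (2) is gradient flow for symmetric matrix factorisation. Small initialisation and early stopping are well studied in such problems, for a fixed target (Jiang et al., 2022) or under a restricted isometry property (Stöger & Soltanolkotabi, 2021). For $\gamma$ near one, our operator $K\mapsto K-AKA^\top$ is in general neither self-adjoint nor close to the identity.

## 3 The dynamics of kernel learning

We first bound the cumulative error by $\int\operatorname{tr}R\,dt$, which is the logarithm of the factor by which the linear system $\dot v=Rv$ expands volume. We then show that few directions can expand appreciably, and that none can expand by much more than $1/\sigma$.

### 3.1 A Lyapunov inequality

Call $W\succeq0$ *admissible* if $A^\top WA\preceq W$, and write $\|E\|_W=\|W^{1/2}E\|_F$. The weight acts on one side of $E$ only.

**Lemma 3.** If $W$ is admissible and $E$ is symmetric, then $\operatorname{tr}\big(EW(E-AEA^\top)\big)\ge\kappa^{-1}\|E\|_W^2$. Consequently,
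$$\operatorname{tr}(WF(K))\le\kappa\|Q\|_W^2-\kappa^{-1}\|K\|_W^2.\tag{3}$$

*Proof.* We have $\|AEA^\top\|_W\le\sqrt\gamma\,\|AE\|_W\le\sqrt\gamma\,\|E\|_W$, so the first claim follows from Cauchy–Schwarz. Taking $E=K$,
$$\operatorname{tr}(WF)=2\operatorname{tr}(KWR)\le2\|K\|_W\|Q\|_W-2\kappa^{-1}\|K\|_W^2.$$
Now use $2ab\le\kappa a^2+b^2/\kappa$. ∎

The key point is that the kernel being learned supplies an admissible weight of its own.

**Lemma 4.** Let $\alpha\ge0$ be such that $S_\alpha=S+\alpha I$ is invertible. Then $W=S_\alpha^{-1}$ is admissible, and for all $K\succeq0$,
$$\operatorname{tr}(WF(K))\le2\operatorname{tr}R(K)-\kappa^{-1}\|S_\alpha-K\|_W^2+\kappa\alpha n,\qquad h(K)\le2\|S_\alpha-K\|_W^2+2\alpha n.$$

*Proof.* Since $Q\succeq0$, we have $AS_\alpha A^\top\preceq S_\alpha$. This says that $\|S_\alpha^{-1/2}AS_\alpha^{1/2}\|\le1$, which is equivalent to admissibility of $W$.

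Put $E=S_\alpha-K$. Then $KW=I-EW$ and $R=E-AEA^\top-\alpha(I-AA^\top)$. Also $\|\alpha(I-AA^\top)\|_W^2\le\alpha^2\operatorname{tr}W\le\alpha n$. By Lemma 3,
$$\operatorname{tr}(WF)=2\operatorname{tr}R-2\operatorname{tr}(EWR)\le2\operatorname{tr}R-2\kappa^{-1}\|E\|_W^2+2\sqrt{\alpha n}\,\|E\|_W,$$
which gives the first inequality.

Let $(a_i,u_i)$ and $(s_j,v_j)$ be the eigenpairs of $K$ and $S_\alpha$. Then
$$\|E\|_W^2=\sum_{i,j}\langle u_i,v_j\rangle^2\frac{(s_j-a_i)^2}{s_j}\ge\sum_{i,j}\langle u_i,v_j\rangle^2(\sqrt{s_j}-\sqrt{a_i})^2=\|S_\alpha^{1/2}-K^{1/2}\|_F^2.$$
The second inequality follows because $\|S_\alpha^{1/2}-S^{1/2}\|_F^2\le\alpha n$. ∎

**Remark 5.** Suppose that $S$ and $K$ are invertible. Along (2) we have $\frac d{dt}\log\det K=2\operatorname{tr}R$. Lemma 4 then shows that the classical log-determinant divergence
$$\mathcal D(K)=\operatorname{tr}(S^{-1}K)-\log\det(S^{-1}K)-n$$
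satisfies $\dot{\mathcal D}\le-\kappa^{-1}\|S-K\|_{S^{-1}}^2$. For $m<n$ this divergence is infinite, and the work lies in finding a substitute for $\log\det K$.

To treat (1) and (2) together, call a piecewise continuous path $K(t)\succeq0$ on $[0,T]$ a *$\zeta$-path* if $\int_0^TF(K(t))\,dt\succeq-\zeta I$. A solution of (2) is a $\zeta$-path with $\zeta=\|K(0)\|$. Define
$$\bar M=\int_0^TM(K(t))\,dt,\qquad \Gamma=\Big(\sum_{t\ge0}A^tQ^2(A^\top)^t\Big)^{1/2}.$$

**Proposition 6.** Let $\zeta>0$ and $\xi=\kappa\sqrt{2T\zeta}$. Every $\zeta$-path satisfies
$$\int_0^Th(K)\,dt\le4\kappa\Big(\int_0^T\operatorname{tr}R(K)\,dt+n\xi\Big),\tag{4}$$
$$\bar M\preceq2\kappa T\,\Gamma+\xi I.\tag{5}$$

*Proof.* Integrate Lemma 4, using $\int\operatorname{tr}(WF)\ge-\zeta\operatorname{tr}W\ge-\zeta n/\alpha$ and $\kappa\ge1$. This gives
$$\int h\le4\kappa\int\operatorname{tr}R+4\kappa^2\alpha nT+2\kappa^2\zeta n/\alpha.$$
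The choice $\alpha=\sqrt{\zeta/(2T)}$ yields (4).

For (5), fix a unit vector $v$ and put $W=\sum_{t\ge0}(A^\top)^tvv^\top A^t$. This weight is admissible, and
$$\operatorname{tr}W\le\kappa,\qquad \|Q\|_W=|\Gamma v|\ge|Qv|,\qquad \|K\|_W\ge|KA^\top v|.$$
Integrating (3) gives $\int\|K\|_W^2\le\kappa^2T|\Gamma v|^2+\kappa^2\zeta$. Since $|M(K)v|\le|\Gamma v|+\|K\|_W$,
$$|\bar Mv|^2\le T\int_0^T|M(K)v|^2\,dt\le4\kappa^2T^2|\Gamma v|^2+\xi^2.$$
Hence $\bar M^2\preceq(2\kappa T\Gamma+\xi I)^2$, and (5) follows from operator monotonicity of the square root. ∎

The targets depend on the initialisation in a complicated way, but $\Gamma$ does not depend on it at all. This is what will let us use the randomness of $\Xi$.

### 3.2 Bounds on volume expansion

Given a path $K(t)$, let $U(t)$ solve $\dot U=-M(K(t))U$ with $U(0)=I$, and write $U=U(T)$.

**Lemma 7.** For every unit vector $v$ and every $w$,
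$$\langle w,v-Uv\rangle^2\le\tfrac12(w^\top\bar Mw)(1-|Uv|^2).$$
In particular, $|Uv|\ge1-v^\top\bar Mv$.

*Proof.* Put $v_t=U(t)v$. Then $v-Uv=\int Mv_t\,dt$ and $\int v_t^\top Mv_t\,dt=\frac12(1-|Uv|^2)$. As $M\succeq0$, the first claim is Cauchy–Schwarz. With $w=v$ and $s=|Uv|\le1$, it gives $(1-s)^2\le(v^\top\bar Mv)(1-s)$. ∎

Training multiplies $\omega_0$ on the left by an $n\times n$ matrix. Its inverse transpose $Z$ satisfies $\omega^\top Z=\omega_0^\top$, where $\omega$ is the final parameter. We will see that $Z$ is close to $U$ when $\sigma$ is small.

**Lemma 8.** Suppose that $\omega^\top Z=\sigma\Xi^\top$. Suppose also that for some $B\in\mathbb R^{m\times n}$, the matrix $J=I-\Xi B$ satisfies $J^\top\bar MJ\preceq\frac12I$ and $\|J\|\,\|Z-U\|\le\frac14$. Then $Z$ is invertible, and
$$\|Z^{-1}\|\le4\big(\|J\|+\|B\|\,\|\omega\|/\sigma\big).$$

*Proof.* For a unit vector $v$, Lemma 7 gives
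$$1=\langle Jv,v-Uv\rangle+\langle Jv,Uv\rangle+\langle Bv,\Xi^\top v\rangle\le\tfrac12+\big(\tfrac14+\|J\|\,|Zv|\big)+\|B\|\,\|\omega\|\,|Zv|/\sigma.\qquad∎$$

We construct $B$ as in the analysis of the randomised range finder by Halko et al. (2011). We use two standard facts about an $a\times m$ standard Gaussian matrix $\Omega$. For $u>0$, each holds with probability at least $1-e^{-u^2/2}$:

- If $a\le m$, the smallest singular value of $\Omega$ is at least $\sqrt m-\sqrt a-u$ (Davidson & Szarek, 2001, Theorem II.13).
- For a fixed matrix $L$, we have $\|L\Omega\|\le\|L\|_F+\|L\|(\sqrt m+u)$ (Halko et al., 2011, Propositions 10.1 and 10.3).

**Lemma 9.** Let $p$ be an integer with $1\le p\le m/8$, and put $\beta=\tau_p(\Gamma)/p$. With probability at least $1-3e^{-m/32}$, we have $\|\Xi\|\le2\sqrt{nm}$, and there is a matrix $B$ such that, with $J=I-\Xi B$,
$$\|B\|\le2,\qquad\|J\|\le8\sqrt n,\qquad J^\top\Gamma J\preceq64\beta I.$$

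*Proof.* Let the columns of $O$ be the top $\min(2p,n)$ orthonormal eigenvectors of $\Gamma$, and put $\Gamma_\perp=(I-OO^\top)\Gamma$. Then $\|\Gamma_\perp\|\le\beta$ and $\operatorname{tr}\Gamma_\perp\le p\beta$.

Take $u=\sqrt m/4$ in the facts above. With the stated probability, $O^\top\Xi$ has smallest singular value at least $\sqrt m/4$, and
$$\|\Xi\|\le\sqrt n+\tfrac54\sqrt m\le2\sqrt{nm},\qquad \|\Gamma_\perp^{1/2}\Xi\|\le\sqrt{p\beta}+\tfrac54\sqrt{m\beta}\le\tfrac74\sqrt{m\beta}.$$
Set $B=(O^\top\Xi)^+O^\top$, where $+$ denotes the pseudoinverse. Then $\|B\|\le4/\sqrt m\le2$ and $\|J\|\le6+\sqrt{2n}\le8\sqrt n$. Since $O^\top J=0$,
$$\|\Gamma^{1/2}J\|=\|\Gamma_\perp^{1/2}-\Gamma_\perp^{1/2}\Xi B\|\le\sqrt\beta+7\sqrt\beta.\qquad∎$$

### 3.3 Error bounds for the learned embedding

Fix $m\ge8$ and a training time $T\ge1$. We run $N$ steps of (1), with
$$\Lambda=200\,m\rho HT,\qquad 0<\sigma\le\Lambda^{-4},\qquad \eta=T/N\le\Lambda^{-12}.\tag{6}$$
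One technical lemma, proved in Appendix A, accounts for the sampling noise.

**Lemma 10.** Assume (6), and fix $\Xi$ with $\|\Xi\|\le2\sqrt{nm}$. With probability at least $1-1/\Lambda$, the path $K(t)=K_{\lfloor t/\eta\rfloor}$ is a $\Lambda^{-2}$-path, $\operatorname{tr}K_N\le2\kappa T$, and there is an invertible matrix $Z$ with
$$\omega_N^\top Z=\sigma\Xi^\top,\qquad\|Z-U\|\le\frac1{32n},\qquad\int_0^T\operatorname{tr}R(K)\,dt\le1-\log|\det Z|.$$

We can now prove the main result.

**Theorem 11.** Assume (6), and let $p$ be an integer with $1\le p\le m/8$ and $2^{10}HT\,\tau_p(\Gamma)\le p$. With probability at least $1-3e^{-m/32}-1/\Lambda$,
$$\frac1N\sum_{i<N}\operatorname{err}(\phi_{\omega_i})\le2H\varepsilon_\psi+\frac{80Hp\log(1/\sigma)}T.$$

*Proof.* Work on the events of Lemmas 9 and 10. The hypotheses give
$$2\kappa T\beta\le\frac1{256},\qquad \xi=\frac{\kappa\sqrt{2T}}\Lambda\le\frac1{256n}.$$
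By (5), $J^\top\bar MJ\preceq(\frac14+64n\xi)I\preceq\frac12I$. Also $\|J\|\,\|Z-U\|\le\frac14$. Lemma 8 therefore gives
$$\|Z^{-1}\|\le32\sqrt n+8\sqrt{2\kappa T}/\sigma\le\sigma^{-2}.$$
So the singular values $s_1\le\dots\le s_n$ of $Z$ are all at least $\sigma^2$.

For $j>2p$ we can say more. Let $v$ be a unit vector in the span of eigenvectors $j,\dots,n$ of $\Gamma$. Lemma 7 and (5) give
$$|Zv|\ge1-2\kappa T\lambda_j(\Gamma)-\frac1{16n}.$$
By the Courant–Fischer theorem, the same lower bound holds for $s_j$. It is at least $\frac12$, because $\lambda_j(\Gamma)\le\beta$. Using $-\log(1-x)\le2x$ on $[0,\frac12]$, we obtain
$$-\log|\det Z|\le4p\log(1/\sigma)+4\kappa T\tau_p(\Gamma)+\tfrac18\le4p\log(1/\sigma)+p.$$
Since $\log(1/\sigma)\ge3$, it follows that $\int\operatorname{tr}R+n\xi\le5p\log(1/\sigma)$. By (4),
$$\frac1N\sum_{i<N}h(K_i)=\frac1T\int_0^Th(K)\,dt\le\frac{40Hp\log(1/\sigma)}T.$$
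Lemma 2 completes the proof. ∎

It remains to bound $\tau_p(\Gamma)$. Here the particular form of $k_1$ gives an estimate that is uniform over all MDPs.

**Lemma 12.** For every $p\ge1$, we have $\tau_p(\Gamma)\le32H^2/p$. If the rewards take at most $\ell$ values, then $\tau_{\ell s}(\Gamma)\le2He^{-s/(2H)}$ for every integer $s\ge1$.

*Proof.* Split $[-1,1]$ into $j$ equal intervals. Each $g(r_x)$ is within squared distance $1/j$ of the span of the images of the $j$ midpoints. So the eigenvalues of the integral operator of $k_1$ beyond the $j$th sum to at most $1/j$, and the same holds for its compression $Q$. Together with $\operatorname{tr}Q\le1$, this gives $\tau_j(Q)\le2/(j+1)$ for all $j\ge0$.

The eigenvalues of $\Gamma$ are the singular values of the block row $[Q,AQ,A^2Q,\dots]$. Hence $\tau_p(\Gamma)$ is the nuclear-norm distance from this row to the operators of rank at most $p$. Replacing $Q$ in block $t$ by its best rank-$p_t$ approximation shows that
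$$\tau_p(\Gamma)\le\sum_{t\ge0}\gamma^{t/2}\tau_{p_t}(Q)\qquad\text{whenever }\sum_tp_t\le p.$$
Take $\theta=\gamma^{1/4}$ and $p_t=\lfloor p(1-\theta)\theta^t\rfloor$. The sum is then at most $2/(p(1-\theta)^2)\le32H^2/p$.

With $\ell$ reward values, $Q$ has rank at most $\ell$. Taking $p_t=\ell$ for $t<s$, and $p_t=0$ otherwise, gives the bound $\kappa\gamma^{s/2}\le2He^{-s/(2H)}$. ∎

**Corollary 13.** Take $\sigma=\Lambda^{-4}$ and $N=\lceil T\Lambda^{12}\rceil$. There is a universal constant $C$ such that, for every MDP and policy, each of the following holds with the probability in Theorem 11.

(a) If $m\ge2^{12}H^{3/2}$ and $T=\lfloor m/8\rfloor^2/(2^{15}H^3)$, then
$$\frac1N\sum_{i<N}\operatorname{err}(\phi_{\omega_i})\le2H\varepsilon_\psi+\frac{CH^4\log(m\rho)}m.$$

(b) If the rewards take at most $\ell$ values, $T\ge1$ and $m\ge C\ell H\log(2HT)$, then
$$\frac1N\sum_{i<N}\operatorname{err}(\phi_{\omega_i})\le2H\varepsilon_\psi+\frac{C\ell H^2\log^2\Lambda}T.$$

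*Proof.* Apply Theorem 11 with $p=\lfloor m/8\rfloor$ in (a), and with $p=\ell\lceil2H\log(2^{11}H^2T)\rceil$ in (b). Lemma 12 verifies the condition on $\tau_p(\Gamma)$ in both cases. In (a) we have $T\ge1$ and $HT\le m^2$, so $\log\Lambda=O(\log(m\rho))$. ∎

In the tabular case, $\varepsilon_\psi=0$ and $\rho=1/\min_x\mu(x)$. Error $\varepsilon$ is thus learned in dimension $\tilde O(H^4/\varepsilon)$, with only a logarithmic dependence on $\rho$.

### 3.4 Exact recovery

For the second question we need a local statement, also proved in Appendix A.

**Lemma 14.** There is an $\varepsilon_0>0$, depending on $A$ and $Q$, such that any solution of (2) with $\|K(t_0)-S\|\le\varepsilon_0$ for some $t_0$ satisfies $K(t)\to S$.

**Theorem 15.** Consider the expected dynamics (2).

(a) If $\omega(0)$ has rank $n$, then $K(t)\to S$, whatever the scale of $\omega(0)$.

(b) If $m\ge\operatorname{rank}S$, then for almost every $\Xi$ there is a $\sigma_0>0$ such that $K(t)\to S$ whenever $\omega(0)=\sigma\Xi$ and $0<\sigma<\sigma_0$.

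In the tabular case, the conclusion gives $|\phi_\omega(x)-\phi_\omega(y)|^2\to d^\pi_{ks}(x,y)$ for all $x,y$. The condition on $m$ in (b) is necessary, since $K$ has rank at most $m$.

*Proof.* Taking $W=I$ in (3) gives $\frac d{dt}\operatorname{tr}K\le\kappa-(\operatorname{tr}K)^2/(\kappa n)$. So solutions exist for all time, and $\operatorname{tr}K(t)\le\max(\operatorname{tr}K(0),\kappa\sqrt n)$. By Lemma 14, it suffices to find one time at which $h$ is small enough.

(a) Here $\int_0^T\operatorname{tr}R=\frac12\log(\det K(T)/\det K(0))$ is bounded above, and $\xi=O(\sqrt T)$. By (4), the average of $h$ over $[0,T]$ tends to zero.

(b) The matrices $S$ and $\Gamma$ have the same range, namely the span of the ranges of the $A^tQ$. Let the columns of $O$ be an orthonormal basis of it. For almost every $\Xi$, the matrix $O^\top\Xi$ has full row rank, so $B=(O^\top\Xi)^+O^\top$ gives $\Gamma J=0$. Fix such a $\Xi$, put $T=\log^2(1/\sigma)$, and let $\sigma\to0$. By (5), $\|J^\top\bar MJ\|\le\xi\|J\|^2\to0$.

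Let $\dot Z=-RZ$ with $Z(0)=I$. Then $\omega(t)^\top Z(t)=\sigma\Xi^\top$ for all $t$, and hence
$$\tfrac d{dt}(Z-U)=-M(Z-U)+\sigma\omega(t)\Xi^\top.$$
As $M\succeq0$, we get $\|Z(T)-U\|=O(T\sigma)\to0$. Lemma 8 now gives $\|Z(T)^{-1}\|=O(1/\sigma)$, so
$$\int_0^T\operatorname{tr}R=-\log\det Z(T)\le n\log(1/\sigma)+O(1).$$
By (4), $\min_{t\le T}h(K(t))\to0$ as $\sigma\to0$. ∎

## 4 Examples

### 4.1 The rate in the dimension is optimal

**Proposition 16.** For every $\gamma$ and every $m\ge H$, there is an irreducible chain with $\mu$ uniform and $\log|\mathcal X|\le H\log(8m)$ on which every $\phi:\mathcal X\to\mathbb R^m$ has $\operatorname{err}(\phi)\ge H^2/(256m)$.

*Proof.* Put $b=\lfloor H/2\rfloor+1\in[H/2,H]$ and $q=\lceil2m/b\rceil+1\le8m/H$. Let $\Sigma$ consist of $q$ equally spaced points from $-1$ to $1$, and let $\mathcal X=\Sigma^b$. The state $(x_0,\dots,x_{b-1})$ has reward $x_0$. It moves by dropping $x_0$ and appending a uniformly random symbol. Up to an additive constant,
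$$k^\pi(x,y)=-\tfrac12\sum_{t<b}\gamma^t|x_t-y_t|.$$

Let $f(x)=\sum_{t<b}f_t(x_t)$, where each $f_t$ has mean zero. Writing $|a-a'|=\int(\mathbf 1\{a\le u\}-\mathbf 1\{a'\le u\})^2du$ gives
$$\mathbb E[f(X)k^\pi(X,Y)f(Y)]=\sum_{t<b}\gamma^t\frac2{q-1}\sum_{i=1}^{q-1}c_{t,i}^2,$$
where $qc_{t,i}$ is the sum of the first $i$ values of $f_t$. Since $c_{t,0}=c_{t,q}=0$,
$$\mathbb Ef_t^2=q\sum_i(c_{t,i}-c_{t,i-1})^2\le4q\sum_ic_{t,i}^2.$$
Also $\gamma^t\ge1-t/H\ge\frac12$ for $t<b$. The quadratic form is therefore at least $\mathbb Ef^2/(4q^2)$ on a space of dimension $b(q-1)\ge2m$.

Any isometric copy of $\phi$ lies in an $m$-dimensional subspace. By the optimality of principal components, $\operatorname{err}(\phi)$ is at least the sum of the eigenvalues of the integral operator of $k^\pi$ beyond the $m$th. This sum is at least $m/(4q^2)\ge H^2/(256m)$. ∎

For fixed $\gamma$, Corollary 13(a) gives error $O(m^{-1}\log m)$ on these chains. Its worst-case rate is thus within a logarithm of what any embedding can achieve, however it is found.

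### 4.2 The dynamics need not converge

**Example 1.** Consider the deterministic cycle $x\mapsto x+1$ on $\mathbb Z_8$, with inputs $\psi(x)=\sqrt2(\cos\frac{\pi x}4,\sin\frac{\pi x}4)$. Let $r_0=1$ and $r_2=r_4=0$, and let all other rewards be $-1$. For $m=1$, the kernel $K(t)$ fails to converge from every nonzero initialisation.

*Proof.* Since $\mathbb E\psi=0$, we have $Q=\int_{-1}^1a_ua_u^\top du$, where $a_u=\mathbb E[\psi(X)\mathbf 1\{r_X>u\}]$. This vector is $\frac{\sqrt2}8e_1$ for $u>0$ and $\frac{\sqrt2}8e_2$ for $u<0$, so $Q=I/32$. The matrix $A$ is $\sqrt\gamma$ times the rotation by $-\pi/4$. Identifying $\mathbb R^2$ with $\mathbb C$, equation (2) becomes
$$\dot\omega=\Big(\tfrac1{32}-\big(1-\tfrac\gamma2\big)|\omega|^2-\tfrac{\mathrm i\gamma}2|\omega|^2\Big)\omega.$$
Every nonzero solution approaches a circle, around which it rotates at a nonzero limiting speed. ∎

A guarantee in low dimension therefore cannot come from studying stationary points alone.

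## 5 Discussion

Positive definiteness enters the analysis twice. It makes the inverse of the target kernel an admissible weight, which stands in for the missing objective function. It also makes every bootstrapped target positive semidefinite, which is what Lemma 7 needs. The property that Castro et al. (2023) used to show that an embedding exists thus also explains why one can be learned.

The results have limits. Theorem 11 bounds a mean squared error, which is weaker than the uniform multiplicative guarantee of a Johnson–Lindenstrauss embedding. It concerns the average iterate up to a prescribed time, and does not control later iterates. The upper and lower bounds differ by a factor of $H^2$ and a logarithm, and we have not optimised the constants or the exponents in (6).

The proofs also rely on a linear encoder, whitened inputs and independent on-policy samples. We do not know whether whitening can be removed, and we make no claim about deep encoders.

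## 6 Conclusion

We have shown that on-policy semi-gradient descent on the KSMe loss learns an accurate embedding on every finite MDP. Its worst-case dependence on the dimension is optimal up to a logarithm, and the expected dynamics become exact at the smallest dimension where this is possible. As far as we know, this is the first global guarantee for this loss. It applies even when the kernel cannot be represented and the dynamics have no limit.

## Appendix A. Technical results

### A.1 Proof of Lemma 10

Put $\zeta=\Lambda^{-2}$ and $L=2\kappa T$, and note that $\Lambda\ge100m\rho\kappa T\ge800n\kappa T$. Write $R_i=R(K_i)$ and $M_i=M(K_i)$. Define $Z_0=I$ and $Z_{i+1}=(I+\eta\hat R_i)^{-1}Z_i$. Since $\hat R_i$ is symmetric, $\omega_i^\top Z_i=\omega_0^\top$.

Let $\nu$ be the first $i$ with $\operatorname{tr}K_i>L$ or $\|Z_i\|>2$. For $i<\nu$ we have $|\delta_i|\le3\rho L$. Hence $\hat R_i$ and its conditional mean $R_i$ have nuclear norm at most $3\rho^2L\le\Lambda^2$. In particular, $Z_{i+1}$ is well defined and has positive determinant.

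For $j\le\min(\nu,N)$, consider the three processes
$$K_j-K_0-\eta\sum_{i<j}F(K_i),\qquad Z_j-I+\eta\sum_{i<j}R_iZ_i,\qquad\log\det Z_j+\eta\sum_{i<j}\operatorname{tr}R_i.\tag{7}$$
With $D_i=\hat R_i-R_i$, their increments are respectively
$$\eta(D_iK_i+K_iD_i)+\eta^2\hat R_iK_i\hat R_i,$$
$$-\eta D_iZ_i+\eta^2\hat R_i^2(I+\eta\hat R_i)^{-1}Z_i,$$
$$-\eta\operatorname{tr}D_i+\big(\eta\operatorname{tr}\hat R_i-\log\det(I+\eta\hat R_i)\big).$$
Each is a martingale difference of Frobenius norm at most $\eta\Lambda^3$, plus a remainder of norm at most $\eta^2\Lambda^5$. For the third we use $|x-\log(1+x)|\le x^2$ on $[-\frac12,\frac12]$.

The remainders sum to at most $T\eta\Lambda^5\le\zeta/4$. By Doob's inequality for the squared norm, the probability that one of the three stopped martingales ever exceeds $\zeta/4$ is at most
$$3\cdot\frac{16N\eta^2\Lambda^6}{\zeta^2}\le\frac{48T}{\Lambda^2}\le\frac1\Lambda.$$
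From now on, assume that all three processes in (7) have norm at most $\zeta/2$ for $j\le\min(\nu,N)$.

The bound $\|\omega_0\|\le2\sigma\sqrt{nm}$ gives $\|K_0\|\le\zeta/2$ and $T\sqrt L\,\|\omega_0\|\le\zeta/2$. By (3) with $W=I$, we have $\operatorname{tr}F\le\kappa$. The first process then gives
$$\operatorname{tr}K_j\le\kappa T+n\zeta\le L.$$

Next, $R_iZ_i=M_iZ_i-\omega_i\omega_0^\top$, so the second process gives
$$Z_j=I-\eta\sum_{i<j}M_iZ_i+E_j,\qquad\|E_j\|\le\zeta.$$
The matrices $\tilde Z_j=Z_j-E_j$ and $U_j=U(j\eta)$ both start at $I$, and satisfy
$$\tilde Z_{i+1}=(I-\eta M_i)\tilde Z_i-\eta M_iE_i,\qquad U_{i+1}=e^{-\eta M_i}U_i.$$
Since $0\preceq M_i\preceq2LI$, the matrices $I-\eta M_i$ and $e^{-\eta M_i}$ have norm at most one and differ by at most $2\eta^2L^2$. Summing over $i$,
$$\|Z_j-U_j\|\le\zeta+2TL\zeta+2T\eta L^2\le3TL\zeta\le\frac1{32n}.$$
In particular, $\|Z_j\|\le2$. Neither stopping condition holds at $j=\min(\nu,N)$, so $\nu>N$.

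Take $Z=Z_N$. The first process gives $\int_0^TF\,dt\succeq K_N-\zeta I\succeq-\zeta I$, and the third gives the bound on $\int_0^T\operatorname{tr}R\,dt$. ∎

### A.2 Proof of Lemma 14

Let $W_0=\lim_{\alpha\downarrow0}\alpha S_\alpha^{-1}$ be the orthogonal projector onto $\ker S$. It is admissible by Lemma 4, and $W_0Q=0$ because $Q\preceq S$. By (3), $u=\operatorname{tr}(W_0K)$ satisfies $\dot u\le-u^2/(\kappa n)$. So $u$ is non-increasing and tends to zero. If $S=0$, we are done.

Otherwise, let a subscript $*$ denote compression to the range of $S$. This range contains that of $Q$, and it is invariant under $A$ because $ASA^\top\preceq S$. Hence
$$S_*=Q_*+A_*S_*A_*^\top\succ0,\qquad F(K_*\oplus0)=F_*(K_*)\oplus0,$$
where $F_*$ is the drift defined by $(A_*,Q_*)$.

Lemma 4 uses only $\|A\|\le\sqrt\gamma$ and $Q\succeq0$, so Remark 5 applies to the compressed system. Let $\mathcal D$ be its divergence. The set $\{\mathcal D\le1\}$ is a compact set of positive definite matrices, and on it $\mathcal D(K_*)=O(\|K_*-S_*\|_F^2)$.

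Since $K\succeq0$, its off-diagonal block has squared Frobenius norm at most $u\operatorname{tr}K_*$. Thus, while $\mathcal D(K_*)\le1$ and $u\le1$, we have $\|K-K_*\oplus0\|=O(\sqrt u)$ and $\dot K_*=F_*(K_*)+O(\sqrt u)$. By Remark 5, there are constants $c,c'>0$, depending only on $A$ and $Q$, such that
$$\dot{\mathcal D}\le-c\,\mathcal D+c'\sqrt u.$$

Choose $\varepsilon_0$ so small that $\mathcal D<1$, $u\le1$ and $c'\sqrt u<c$ at time $t_0$. As $u$ is non-increasing, $\mathcal D$ can never reach $1$, so the inequality holds for all $t\ge t_0$. Since $u\to0$, it gives $\mathcal D\to0$, and therefore $K(t)\to S$. ∎
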